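\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathrm{P}\left(#1\right)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eqd}{\stackrel{D}{=}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\re}{\operatorname{Re}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{On the Arrival Processes that Give Poisson Sums in Infinite Server Queues with Batch Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When batches reach an infinite server queue at the epochs of a Poisson process, the number in system is distributed as a sum of independent, scaled Poisson random variables. Daw and Pender proved this in steady state, and it has since been extended to time-varying rates and dependent services, with the epochs still Poisson. In this paper we determine exactly which arrival processes have this property. For an arbitrary point process of epochs, the representation holds at a given time for all batch sizes and all service distributions that keep the queue finite if and only if the process is infinitely divisible up to that time. Any infinite set of fixed batch sizes is enough for the converse, and no finite set is. For stationary renewal arrivals with positive interarrival times, exponential service, and bounded batches, we prove a much stronger converse: if the steady-state representation holds for one service rate and one nonzero batch size distribution, then the arrivals are Poisson. This can fail for unbounded batches, even when all of their exponential moments are finite.
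\end{abstract}

\section{Introduction}\label{intro}

Infinite server queues with batch Poisson arrivals have been studied since the work of Shanbhag \cite{shanbhag}. Generating functions for non-stationary arrivals and heterogeneous customers were found by Economou and Fakinos \cite{economou}, stability was treated by Cong \cite{cong}, and Willmot and Drekic \cite{willmot} used the compound Poisson form of the number in system for computation. Daw and Pender \cite{dp} described that form in terms of the service durations. Their main theorem states that for batches of size $n$, arriving at rate $\lambda$ with i.i.d.\ services, the steady-state number in system satisfies
\begin{equation}\label{dpEq}
Q_\infty \eqd \sum_{j=1}^n jY_j, \qquad Y_j \sim \Pois\left(\lambda \E{S_{(n-j+1)}-S_{(n-j)}}\right) \text{ independent},
\end{equation}
where $S_{(1)}\le\dots\le S_{(n)}$ are the ordered services of a batch and $S_{(0)}=0$. They give a similar formula for random batch sizes. Daw, Fralix, and Pender \cite{dfp} extended the decomposition to time-varying arrival rates, time-varying batches, arbitrary dependence within a batch, and several observation times. Mehra and Taylor \cite{mehra} obtained generating functions and a stability criterion for networks. In all of these works the arrival epochs form a Poisson process.

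Other arrival processes have mostly been approached through transforms and moments. See Tak\'acs \cite{takacs} and Liu, Kashyap, and Templeton \cite{lkt} for renewal arrivals, and \cite{dpHawkes,koops} for Hawkes arrivals. Characterizations of Poisson input to infinite server queues within the renewal class go back to Vere-Jones \cite{vj}.

In this paper we ask how far the Poisson assumption behind \eqref{dpEq} can be relaxed. We call an almost surely finite random variable a \emph{Poisson sum} if it is distributed as $\sum_{j\ge1}jY_j$ for independent $Y_j\sim\Pois(a_j)$. Equivalently, its probability generating function is
\[
\exp\Big(\sum_{j\ge1}a_j(z^j-1)\Big), \qquad a_j\ge0,\quad \sum_{j\ge1}a_j<\infty .
\]
We identify the largest class of arrival processes for which the number in system, when finite, is always a Poisson sum. That this class is sufficient follows quickly from classical point process theory, and most of our work goes into the converses. The difficulty there is that the rates $a_j$ are not prescribed. The hypothesis is only an infinite list of inequalities, so there is no given distribution with which to match moments.

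\subsection{Main Contributions of Paper}

We prove the following.

\begin{enumerate}[i)]
\item For an arbitrary point process of arrival epochs, the number in system at time $t$ is a Poisson sum for all batches and services that keep it finite if and only if the epochs up to time $t$ form an infinitely divisible process (Theorem~\ref{mainThm}). The forward direction contains \eqref{dpEq} and the single-time decomposition of the queue length in \cite{dfp}. For stationary Poisson cluster arrivals with finite clusters, the rates are again given by order statistics (Corollary~\ref{orderCor}).
\item For the converse it is enough to test finitely supported service distributions and any infinite set of fixed batch sizes. No finite set of batch sizes is enough (Theorem~\ref{finiteThm}). If, however, the multipliers $j$ may not exceed the batch size, as in \eqref{dpEq}, then one batch size and these service distributions force the epochs to be Poisson (Proposition~\ref{literalProp}).
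\item For stationary renewal arrivals with positive interarrival times, exponential service, and bounded batches that are not always empty, a single steady-state distribution decides the question. It is a Poisson sum if and only if the arrivals are Poisson (Theorem~\ref{renewalThm}).
\item Boundedness of the batches in iii) cannot be weakened to finiteness of all exponential moments. We give an explicit counterexample with Erlang interarrival times (Proposition~\ref{erlangProp}).
\end{enumerate}

\subsection{Organization of Paper}

Section~\ref{generalSec} treats general arrival processes and proves i) and ii). Section~\ref{renewalSec} treats renewal arrivals and proves iii) and iv). Each of these sections opens with its model and an outline of its subsections. Section~\ref{concSec} closes with some open questions.

\section{General Arrival Processes}\label{generalSec}

In this section the arrival epochs are the points of a locally finite point process $A$ on $\mathbb{R}$, with multiple points allowed. Given $A$, each epoch $s$ independently receives a batch, meaning a finite and possibly empty list of service durations, whose law may depend measurably on $s$. We call this family of laws a \emph{batch mechanism}. As in \cite{dfp}, the durations within a batch may be dependent. When we speak of a batch size $N$ and a service distribution $G$, we mean the mechanism in which the size is distributed as $N$ and the durations are i.i.d.\ from $G$, independently of the size. We write $\bar G=1-G$ and $\mathbb{N}=\{0,1,\dots\}$.

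A customer who arrives at $s$ with duration $S$ is present during $[s,s+S)$, and $Q_t$ is the number present at time $t$. A queue that starts empty corresponds to a process $A$ with no points in $(-\infty,0]$. If $A$ is stationary and the mechanism does not depend on time, then the law of $Q_t$ does not depend on $t$, and we write $Q_\infty$ for a random variable with this steady-state law.

Subsection~\ref{clusterSub} derives the Poisson sum for infinitely divisible arrivals. Subsection~\ref{converseSub} proves the converses, and Subsection~\ref{boundedSub} shows that large batches cannot be dispensed with.

\subsection{Poisson Sums through Clusters of Arrivals}\label{clusterSub}

We use the following classical result; see \cite[Section 10.2]{dvj} or \cite[Chapter 3]{kallenberg}. For a point process $A$ on $I=\mathbb{R}$ or $I=(-\infty,t]$, these statements are equivalent.
\begin{enumerate}[(a)]
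\item $A$ is \emph{infinitely divisible}: for each $m$ it is distributed as the superposition of $m$ i.i.d.\ point processes.
\item For every $d$, the counts of $A$ in any $d$ adjacent bounded intervals $(u,v]\subset I$ form a compound Poisson vector with jumps in $\mathbb{N}^d$.
\item $A\eqd\sum_k\xi_k$, where $\{\xi_k\}$ is a Poisson process on the nonzero, locally finite counting measures on $I$, whose mean measure $\Pi$ satisfies $\Pi(\xi(B)>0)<\infty$ for all bounded $B$.
\end{enumerate}
We call the $\xi_k$ clusters and $\Pi$ the cluster measure. A Poisson process is the case in which each cluster is one point. The proof in \cite{dfp} sorts batches by how many of their customers remain, and the same idea applies to whole clusters.

\begin{proposition}\label{suffProp}
Let $A$ be infinitely divisible on $(-\infty,t]$ with cluster measure $\Pi$, and fix any batch mechanism. Let $R_t(\xi)$ be the number in system at time $t$ when the epochs are the points of $\xi$, and put
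\[
a_j=\int\PP{R_t(\xi)=j}\,\Pi(\mathrm{d}\xi), \qquad j\in\{1,2,\dots,\infty\}.
\]
Then $Q_t$ is almost surely finite if and only if $a_\infty=0$ and $\sum_{j<\infty}a_j<\infty$. In that case $Q_t\eqd\sum_{j\ge1}jY_j$, where the $Y_j\sim\Pois(a_j)$ are independent.
\begin{proof}
Realize $A$ as in (c) and mark each cluster with the number of its customers present at time $t$. Given the clusters, the marks are independent. By the marking theorem, the numbers $Y_j$ of clusters with mark $j$ are independent Poisson random variables with means $a_j$, where an infinite mean gives $Y_j=\infty$. The sum of the marks is $Q_t$, and it is finite exactly when $Y_\infty=0$ and $\sum_jY_j<\infty$.
\end{proof}
\end{proposition}

For finite clusters the rates retain a description by order statistics, provided that arrivals and departures are ordered separately.

\begin{corollary}\label{orderCor}
Let i.i.d.\ clusters be attached to the points of a Poisson process on $\mathbb{R}$ with rate $\lambda>0$. Suppose that a cluster brings a finite random number $C$ of customers. Relative to the point to which it is attached, let $\alpha_{(1)}\le\dots\le\alpha_{(C)}$ be their ordered arrival times and $\delta_{(1)}\le\dots\le\delta_{(C)}$ their ordered departure times. With $\delta_{(0)}=-\infty$ and $\alpha_{(C+1)}=\infty$, put
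\[
T_j=\sum_{i=0}^{C-j}\Big(\min\{\alpha_{(i+j+1)},\delta_{(i+1)}\}-\max\{\alpha_{(i+j)},\delta_{(i)}\}\Big)^+, \qquad j\ge1 .
\]
Then $Q_\infty$ is almost surely finite if and only if $\sum_j\E{T_j}<\infty$, and in that case it is a Poisson sum with rates $a_j=\lambda\E{T_j}$.
\begin{proof}
The $i^\text{th}$ term of $T_j$ is the length of time during which exactly $i+j$ customers of the cluster have arrived and exactly $i$ have left. Thus $T_j$ is the total time during which exactly $j$ of them are present. By Tonelli's theorem, the rate $a_j$ in Proposition~\ref{suffProp} equals $\lambda\E{T_j}$, and $a_\infty=0$.
\end{proof}
\end{corollary}

\begin{remark}
If all customers of a cluster arrive at time $0$, only the term $i=C-j$ survives, and $T_j=S_{(C-j+1)}-S_{(C-j)}$ for $j\le C$. This recovers \eqref{dpEq} and its version for random batch sizes. Subcritical linear Hawkes processes have finite clusters \cite{hawkes}, so the corollary also covers batches at self-exciting epochs, a setting proposed in the conclusion of \cite{dp}.
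\end{remark}

\subsection{Recovering the Arrival Process from the Queue}\label{converseSub}

We now show that Proposition~\ref{suffProp} cannot be extended to any other arrival process. Fix $t$, times $0=x_0<x_1<\dots<x_d$, and numbers $1=g_1>g_2>\dots>g_d>g_{d+1}=0$. Let $K_i$ be the number of epochs in $(t-x_i,t-x_{i-1}]$, and let $G$ put mass $g_i-g_{i+1}$ at $x_i$. Then $\bar G=g_i$ on $[x_{i-1},x_i)$. For batches of size $n$ it follows that, given $K=(K_1,\dots,K_d)$,
\begin{equation}\label{binEq}
Q_t\eqd\sum_{i=1}^d\mathrm{Bin}(nK_i,g_i)
\end{equation}
with independent terms. Two known ideas will be applied to this identity. The first is the batch scaling of \cite{degraaf,dp,dhp}, which removes the binomial noise. The second is that infinite divisibility of a lattice-valued vector can be tested in a rationally independent direction; see Berger and Lindner \cite{berger} and the criteria for point processes in \cite[Chapter 3]{kallenberg}.

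\begin{theorem}\label{mainThm}
Let $A$ be any point process on $\mathbb{R}$, let $t\in\mathbb{R}$, and let $\mathcal{N}$ be any infinite set of positive integers. The following are equivalent.
\begin{enumerate}[i)]
\item The restriction of $A$ to $(-\infty,t]$ is infinitely divisible.
\item $Q_t$ is a Poisson sum under every batch mechanism for which it is almost surely finite.
\item $Q_t$ is a Poisson sum for every fixed batch size $n\in\mathcal{N}$ and every service distribution with finite support.
\end{enumerate}
In particular, if $A$ is stationary, then $Q_\infty$ is a Poisson sum for all the systems in iii) if and only if $A$ is infinitely divisible.
\begin{proof}
Proposition~\ref{suffProp} shows that i) implies ii). Bounded services make $Q_t$ finite, so ii) implies iii). Assume iii). By criterion (b), it suffices to show that each vector $K$ as above is compound Poisson.

First take every service equal to $x_d$. Then $Q_t=n\sum_iK_i$. A Poisson sum is zero with positive probability, so $\PP{K=0}>0$.

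Next choose $g_1,\dots,g_d$ linearly independent over $\mathbb{Q}$, and let $Z=g\cdot K$. By \eqref{binEq}, given $K$ the variable $Q_t/n$ has mean $Z$ and variance at most $\sum_iK_i/n$. Hence $Q_t/n$ converges in distribution to $Z$ as $n\to\infty$ in $\mathcal{N}$. Each $Q_t/n$ is infinitely divisible, and so $Z$ is too. Since $Z\ge0$,
\[
\E{e^{-\theta Z}}=\exp\Big(-\gamma\theta-\int_{(0,\infty)}(1-e^{-\theta y})\,\sigma(\mathrm{d}y)\Big), \qquad \theta\ge0,
\]
for some $\gamma\ge0$ and L\'evy measure $\sigma$. As $\theta\to\infty$ the left side tends to $\PP{K=0}>0$. Therefore $\gamma=0$ and $\sigma$ has finite total mass $|\sigma|$, which means that $Z$ is compound Poisson.

The law of $Z$ thus dominates $e^{-|\sigma|}\sigma$, so $\sigma$ is concentrated on $\{g\cdot k : k\in\mathbb{N}^d\setminus\{0\}\}$. The map $k\mapsto g\cdot k$ is additive and injective on $\mathbb{N}^d$. Let $K'$ be the compound Poisson vector that has jumps $k$ at rate $\sigma(\{g\cdot k\})$. Then $g\cdot K'\eqd g\cdot K$, and injectivity gives $K'\eqd K$. This proves i).

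If $A$ is stationary, any finite list of bounded intervals can be shifted into $(-\infty,t]$, and the last statement follows from (b).
\end{proof}
\end{theorem}

The sums in Theorem~\ref{mainThm} may use multipliers $j$ larger than the batch size, whereas the sum in \eqref{dpEq} does not. The next proposition shows that this change is unavoidable once the epochs are not Poisson.

\begin{proposition}\label{literalProp}
Let $A$ be any point process on $\mathbb{R}$, and fix a time $t$ and one batch size $n\ge1$. Then $Q_t$ is a Poisson sum with $a_j=0$ for all $j>n$, for every service distribution with finite support, if and only if $A$ is a Poisson process on $(-\infty,t]$ with some locally finite mean measure.
\begin{proof}
If $A$ is Poisson, each cluster holds $n$ customers and Proposition~\ref{suffProp} applies.

For the converse, first take every service equal to $x_d$. Then $Q_t=n\sum_iK_i$ cannot take the values $1,\dots,n-1$, so only $a_n$ can be nonzero and $\sum_iK_i$ is Poisson. It follows that $\Psi(z)=\mathrm{E}[\prod_iz_i^{nK_i}]$ is entire on $\mathbb{C}^d$ and that $\Psi(0)>0$. Near $u=0$ write $\log\Psi(1+u_1,\dots,1+u_d)=\sum_kH_k(u)$, where $H_k$ is a homogeneous polynomial of degree $k$. For the service distribution in \eqref{binEq} and small $w$,
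\[
\sum_kH_k(g)w^k=\log\E{(1+w)^{Q_t}}=\sum_{j=1}^na_j\left((1+w)^j-1\right).
\]
So $H_k(g)=0$ for $k>n$. By homogeneity these $H_k$ vanish on the open cone $u_1>\dots>u_d>0$, and hence identically. Thus $\Psi=e^p$ for a polynomial $p$ of total degree at most $n$. Near $z=0$ the function $\log\Psi$ is a power series in $z_1^n,\dots,z_d^n$, so $p(z)=c_0+\sum_ic_iz_i^n$. This says that the $K_i$ are independent Poisson random variables.
\end{proof}
\end{proposition}

\subsection{Bounded Batch Sizes Are Not Enough}\label{boundedSub}

Proposition~\ref{literalProp} suggests that a few batch sizes might also suffice in Theorem~\ref{mainThm}. To disprove this we build an arrival process with a signed cluster measure whose negative part cannot be seen with small batches.

Let $\mathcal{C}$ be the space of finite counting measures on $\mathbb{R}$. The finite signed measures on $\mathcal{C}$ form a commutative algebra under the convolution induced by superposition, and its unit $1$ is the point mass at the empty configuration. Powers and exponentials in the next lemma are taken in this algebra. The lemma adapts L\'evy's observation \cite{levy} that the exponential of a polynomial with a negative coefficient can have only non-negative coefficients.

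\begin{lemma}\label{levyLemma}
Let $L$ and $P$ be finite non-negative measures on $\mathcal{C}$ with $P\le L^2$, and let $0\le\epsilon\le\frac14$. Then $\exp(L+L^3+L^4-\epsilon P)$ is a non-negative measure.
\begin{proof}
Put $V=1+L+L^3+L^4$ and $W=V-\epsilon P$. Each of $L^0,\dots,L^8$ occurs in the expansion of $V^2$. Hence $P\le V^2$, $PV\le V^2$, and $P^3\le V^3$. Expanding the powers of $W$ now gives
\[
W^2\ge(1-2\epsilon)V^2\ge\tfrac12V^2,\qquad W^3\ge(1-3\epsilon-\epsilon^3)V^3\ge0,\qquad W+\tfrac12W^2\ge\tfrac14V^2-\epsilon P\ge0 .
\]
Every $W^k$ with $k\ge3$ is a product of copies of $W^2$ and $W^3$. So $\exp(W)\ge0$, and the measure in the statement is $e^{-1}\exp(W)$.
\end{proof}
\end{lemma}

\begin{theorem}\label{finiteThm}
For every $n\ge1$ there is a stationary point process $A$ that is not infinitely divisible, but for which $Q_\infty$ is a Poisson sum for every batch size distribution on $\{0,\dots,n\}$ and every service distribution with finite mean.
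\begin{proof}
For a Borel set $B\subset\mathbb{R}^k$, let $\ell[B]$ be the measure on $\mathcal{C}$ obtained from Lebesgue measure on $B$ by placing a point at each coordinate. Put $\epsilon=4^{-n-1}$ and
\[
\Pi=3\sum_{k\in\{1,3,4\}}\ell\big[x\in\mathbb{R}^k:\max_ix_i-\min_ix_i<3\big]+\ell\big[|x-y|\le1\big]-\epsilon\,\ell\big[1<|x-y|\le2\big],
\]
where the last two sets are subsets of $\mathbb{R}^2$.

\emph{Construction of $A$.} For $i\in\mathbb{Z}$ let
\[
L_i=\ell\big[[i,i+3)\big],\qquad P_i=\ell\big[1<|x-y|\le2,\ i\le\min\{x,y\}<i+1\big],
\]
and $\eta_i=L_i+L_i^3+L_i^4-\epsilon P_i$. Since $P_i\le L_i^2$, Lemma~\ref{levyLemma} shows that $e^{-\eta_i(\mathcal{C})}\exp(\eta_i)$ is the law of a finite point process $A_i$ on $[i,i+3)$. The measures $\epsilon P_i$ add up to the negative part of $\Pi$, and each real number lies in three of the windows $[i,i+3)$. Hence $\Pi-\sum_i\eta_i$ is non-negative, and it is the cluster measure of an infinitely divisible process $A'$. Let $A=A'+\sum_iA_i$, with all terms independent. Multiplying their generating functionals gives
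\begin{equation}\label{pgflEq}
\mathrm{E}\Big[\prod_{s\in A}v(s)\Big]=\exp\int\Big(\prod_{s\in\xi}v(s)-1\Big)\Pi(\mathrm{d}\xi)
\end{equation}
for every $v:\mathbb{R}\to[0,1]$ with $1-v$ integrable. All integrals here converge absolutely, because $1-\prod v\le\sum(1-v)$. Since $\Pi$ is invariant under translation and reflection, so is the law of $A$.

\emph{$A$ is not infinitely divisible.} Let $B_1=(0,\frac14]$, $B_2=(\frac32,\frac74]$, and $B_3=(-3,5]\setminus(B_1\cup B_2)$. By \eqref{pgflEq}, the coefficient of $z_1z_2$ in $\log\mathrm{E}[z_1^{A(B_1)}z_2^{A(B_2)}z_3^{A(B_3)}]$ is
\[
\Pi\big(\xi(B_1)=\xi(B_2)=1,\ \xi(B_3)=0\big).
\]
A cluster that meets $B_1$ lies inside $(-3,5]$, so only pairs contribute, and their two points are at a distance between $1$ and $2$. The coefficient is therefore $-\epsilon/8$. For an infinitely divisible process it would be non-negative, by (c).

\emph{The queue is a Poisson sum.} Let $X_x$ be the number of customers remaining from a batch of age $x$, taken independently for different batches, and let $p_i(x)=\PP{X_x=i}$. With $g(x)=\bar G(x)$ for $x\ge0$ and $g(x)=0$ for $x<0$,
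\[
p_i(x)=\sum_{m=i}^n\PP{N=m}\binom mi g(x)^i(1-g(x))^{m-i}.
\]
Applying \eqref{pgflEq} with $v(x)=\mathrm{E}[z^{X_x}]$ gives
\[
\log\E{z^{Q_\infty}}=\sum_{j=1}^{4n}a_j(z^j-1),\qquad a_j=\int\mathrm{P}\Big(\sum_{x\in\xi}X_x=j\Big)\Pi(\mathrm{d}\xi),
\]
and we must show that $a_j\ge0$.

Let $x_0=\inf\{x\ge0:\bar G(x)\le\frac12\}$ and write $x^*=(x+x_0)/2$. If $0\le x<x_0$, then $g(x)\ge g(x^*)>\frac12$. If $x\ge x_0$, then $g(x)\le g(x^*)\le\frac12$. In both cases $g(x)\le2g(x^*)$ and $1-g(x)\le2(1-g(x^*))$. Therefore
\[
p_i(x)\le2^np_i(x^*)\qquad\text{for all } i\ge1 \text{ and } x\in\mathbb{R},
\]
the left side being zero when $x<0$. Consequently
\[
\PP{X_x+X_y=j}\le p_j(x)+p_j(y)+4^n\,\PP{X_{x^*}+X_{y^*}=j}.
\]
The map $(x,y)\mapsto(x^*,y^*)$ halves distances and has Jacobian $\frac14$. Integrating, we obtain
\[
\epsilon\iint_{1<|x-y|\le2}\PP{X_x+X_y=j}\dd x\dd y\le4\epsilon\int p_j(x)\dd x+\iint_{|x-y|\le1}\PP{X_x+X_y=j}\dd x\dd y .
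\]
The left side is the only negative contribution to $a_j$. The right side is at most the contribution of the one-point clusters and the close pairs. Hence $a_j\ge0$.
\end{proof}
\end{theorem}

Taken together, Theorems~\ref{mainThm} and~\ref{finiteThm} show that a set of fixed batch sizes detects infinite divisibility of the arrivals exactly when the set is infinite. Within the renewal class, as we see next, far less information is needed.

\section{Renewal Arrival Processes}\label{renewalSec}

In this section $A$ is a stationary renewal process on $\mathbb{R}$ whose interarrival distribution $F$ has $F(0)=0$ and finite mean $1/\lambda$. We assume nothing else about $F$; it may be lattice, singular, or heavy-tailed. The batch size $N$ satisfies $\PP{N\ge1}>0$, and services are i.i.d.\ exponential with rate $\mu>0$. After a change of the time unit we may take $\mu=1$, and we do so in all calculations.

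Subsection~\ref{gfSub} derives an integral equation for the steady-state generating function. Subsection~\ref{rigidSub} examines this equation at large complex arguments and characterizes when $Q_\infty$ is a Poisson sum. Subsection~\ref{unboundedSub} shows that the answer changes for unbounded batches.

\subsection{Generating Functions in Steady State}\label{gfSub}

Let $\tau_1<\tau_2<\cdots$ be the partial sums of an i.i.d.\ sequence with law $F$, and let $U=\sum_{m\ge1}F^{*m}$ be their mean measure. For $j\ge1$ put
\[
\phi(j)=\E{e^{-j\tau_1}},\qquad \hat u(j)=\int e^{-jx}\,U(\mathrm{d}x)=\frac{\phi(j)}{1-\phi(j)} .
\]
Since $F(0)=0$, we have $\hat u(j)\to0$ as $j\to\infty$. We will work with
\[
b(w)=\E{(1+w)^N}-1,\qquad f(w)=\E{(1+w)^{Q_\infty}},\qquad f_0(w)=\mathrm{E}\Big[\prod_{i\ge1}\big(1+b(we^{-\tau_i})\big)\Big].
\]
The function $f_0$ is the analog of $f$ for the queue found by an arriving batch. We write $[w^j]$ for the coefficient of $w^j$. Recursions of the kind in the next lemma are classical \cite{takacs,lkt}. We include a proof because we need convergence in the whole complex plane.

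\begin{lemma}\label{gfLemma}
Suppose that $N$ has all exponential moments. Then $f$ and $f_0$ are entire functions with non-negative coefficients, and for $j\ge1$,
\begin{equation}\label{coefEq}
[w^j]f=\frac\lambda j\,[w^j](bf_0),\qquad [w^j]f_0=\hat u(j)\,[w^j](bf_0).
\end{equation}
Consequently $\chi(w)=wf'(w)$ satisfies $\chi=\lambda bf_0$, and for every complex $w$ with $\chi(w)\ne0$,
\begin{equation}\label{keyEq}
\frac1{b(w)}=\frac\lambda{\chi(w)}+\int\frac{\chi(we^{-x})}{\chi(w)}\,U(\mathrm{d}x).
\end{equation}
\begin{proof}
Let $w\ge0$. The ages $X_1<X_2<\cdots$ of the past epochs form a delayed renewal process with mean measure $\lambda\dd x$. Conditioning on them gives $f(w)=\mathrm{E}[\prod_i(1+b(we^{-X_i}))]$. For $c_i\ge0$ we have $\prod_i(1+c_i)=1+\sum_ic_i\prod_{l>i}(1+c_l)$. The gaps that follow $X_i$ are independent of $X_i$, and the same holds for $\tau_i$. Therefore
\begin{equation}\label{intEq}
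f(w)=1+\lambda\int_0^\infty(bf_0)(we^{-x})\dd x,\qquad f_0(w)=1+\int(bf_0)(we^{-x})\,U(\mathrm{d}x).
\end{equation}

The series $b$ has non-negative coefficients and $b(0)=0$, so $b(we^{-x})\le b(w)e^{-x}$. Expand the product defining $f_0$ over finite sets of indices. The sets of size $k$ contribute at most
\[
b(w)^k\,\mathrm{E}\Big[\sum_{i_1<\dots<i_k}e^{-\tau_{i_1}-\dots-\tau_{i_k}}\Big]=b(w)^k\,\hat u(k)\hat u(k-1)\cdots\hat u(1).
\]
This is summable in $k$ because $\hat u(k)\to0$. Thus $f_0(w)<\infty$, and $f(w)\le1+\lambda b(w)f_0(w)<\infty$. By Tonelli's theorem both functions are power series with non-negative coefficients, so both are entire.

Comparing coefficients in \eqref{intEq} gives \eqref{coefEq} and extends \eqref{intEq} to complex $w$. The first identity in \eqref{coefEq} says that $\chi=\lambda bf_0$. Multiplying the second identity in \eqref{intEq} by $\lambda/\chi(w)$ gives \eqref{keyEq}.
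\end{proof}
\end{lemma}

\subsection{Characterizing Poisson Arrivals for Bounded Batches}\label{rigidSub}

If $Q_\infty$ is a Poisson sum, then $f=e^h$ for an entire function $h$ with non-negative coefficients. Our plan is to show that $h$ cannot grow faster than $b$. If it did, there would be two large arguments at which the right side of \eqref{keyEq} takes nearly the same value while the left side does not.

To find them we use the principle of Wiman--Valiron theory that an entire function behaves locally like a monomial \cite{hayman}. For non-negative coefficients the form we need has a short probabilistic proof, in the manner of Rosenbloom \cite{rosenbloom}.

\begin{lemma}\label{growthLemma}
Let $h(w)=\sum_{j\ge1}c_jw^j$ be a nonzero entire function with all $c_j\ge0$, and let $d$ be its degree, with $d=\infty$ if $h$ is not a polynomial. For $r>0$ put
\[
M=h(r),\qquad \nu=\frac{rh'(r)}{h(r)},\qquad \Phi(y)=\frac{h(re^{y/\nu})}{M}.
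\]
Then $\nu\ge1$, and $\nu\to d$ as $r\to\infty$. Moreover, along some sequence $r\to\infty$ we have $\nu/\sqrt M\to0$, and $\Phi$ and each of its derivatives converge to $e^y$ locally uniformly on $\{\re y<0\}$.
\begin{proof}
Let $J$ take the value $j$ with probability $c_jr^j/M$. Its mean is $\nu$; call its variance $v$. We have $1\le J\le d$, and $\PP{J\le j}\to0$ as $r\to\infty$ for each $j<d$. This gives the first two claims.

With $\rho=\log r$, we have $\mathrm{d}M/\mathrm{d}\rho=\nu M$ and $\mathrm{d}\nu/\mathrm{d}\rho=v$. Hence
\[
\frac v{\nu^2}+\frac\nu{\sqrt M}=-\frac{\mathrm{d}}{\mathrm{d}\rho}\Big(\frac1\nu+\frac2{\sqrt M}\Big).
\]
The left side is thus non-negative and integrable over $\rho\ge0$, so it tends to zero along a sequence $\rho\to\infty$. For $\re y\le0$,
\[
|\Phi(y)-e^y|=\big|\E{e^{yJ/\nu}-e^y}\big|\le|y|\,\E{|J/\nu-1|}\le|y|\sqrt v/\nu ,
\]
which tends to zero along that sequence. The derivatives converge by Cauchy's estimates.
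\end{proof}
\end{lemma}

The next proposition is the central step.

\begin{proposition}\label{degreeProp}
Suppose that $N$ is bounded, with largest possible value $n$. If $f=e^h$ for a function $h$ as in Lemma~\ref{growthLemma}, then $h$ is a polynomial of degree at most $n$.
\begin{proof}
Suppose that $d>n$. We let $r\to\infty$ along the sequence from Lemma~\ref{growthLemma}; implied constants do not depend on $r$. From $\chi(w)=wh'(w)e^{h(w)}$ we have
\begin{equation}\label{chiEq}
\chi(re^{y/\nu})=\nu M\,\Phi'(y)\,e^{M\Phi(y)}.
\end{equation}

\emph{Choice of two points.} Let $y_1=-1$ and $\kappa=\Phi'(-1)>0$, so that $\kappa\to e^{-1}$. The functions $\Phi'(y)-\kappa$ converge to $e^y-e^{-1}$. By Hurwitz's theorem, for large $r$ there are points $y_2\to-1+2\pi\mathrm{i}$ with $\Phi'(y_2)=\kappa$. Put $w_k=re^{y_k/\nu}$ for $k=1,2$. By \eqref{chiEq}, $\chi(w_k)\ne0$, so \eqref{keyEq} holds at both points. We compare the two right sides, splitting the integral at $x=1/\nu$.

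\emph{The range $x\le1/\nu$.} Write $x=u/\nu$ with $0\le u\le1$. By \eqref{chiEq},
\[
\frac{\chi(w_ke^{-x})}{\chi(w_k)}=\frac{\Phi'(y_k-u)}{\kappa}\,e^{-MI_k(u)},\qquad I_k(u)=\int_0^u\Phi'(y_k-s)\dd s .
\]
Both $\Phi'(y_k-s)$ and $\Phi''(y_k-s)$ converge to $e^{-1-s}$, uniformly for $0\le s\le1$. So for large $r$ we have $\re\Phi'\ge\frac1{10}$, $|\Phi'|\le1$, and $|\Phi''|\le1$ on these two segments. Because $\Phi'(y_1)=\Phi'(y_2)$, it follows that
\[
|\Phi'(y_1-u)-\Phi'(y_2-u)|\le2u,\qquad |I_1(u)-I_2(u)|\le u^2,\qquad \re I_k(u)\ge u/10 .
\]
Using $|e^{\zeta}-e^{\zeta'}|\le|\zeta-\zeta'|\,e^{\max\{\re\zeta,\,\re\zeta'\}}$, we find
\[
\left|\frac{\chi(w_1e^{-x})}{\chi(w_1)}-\frac{\chi(w_2e^{-x})}{\chi(w_2)}\right|\le\frac{2Mu+(Mu)^2}{\kappa M}\,e^{-Mu/10}=O(1/M),
\]
uniformly in $u$. Since $U((0,1/\nu])\le U((0,1])<\infty$, the integrals over this range differ by $O(1/M)$.

\emph{The range $x>1/\nu$.} The series $\chi$ has non-negative coefficients and $\chi(0)=0$. Hence
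\[
|\chi(w_ke^{-x})|\le\chi(|w_k|e^{-x})\le e^{1/\nu-x}\chi(|w_k|e^{-1/\nu}),
\]
and \eqref{chiEq} together with $\nu\ge1$ gives
\[
\left|\frac{\chi(w_ke^{-x})}{\chi(w_k)}\right|\le e^{1-x}\,\frac{\Phi'(\re y_k-1)}{\kappa}\,\exp\Big(-M\big(\re\Phi(y_k)-\Phi(\re y_k-1)\big)\Big).
\]
The difference in the last exponent tends to $e^{-1}-e^{-2}>\frac15$. As $\int e^{-x}U(\mathrm{d}x)<\infty$, each integral over this range is $O(e^{-M/5})$. The terms $\lambda/\chi(w_k)$ are also $O(e^{-M/5})$, by \eqref{chiEq}. Altogether,
\begin{equation}\label{upperEq}
\left|\frac1{b(w_1)}-\frac1{b(w_2)}\right|=O(1/M).
\end{equation}

\emph{A lower bound.} Write $b(w)=\sum_{j=1}^nb_jw^j$, where $b_n>0$, and let $\Delta=(y_2-y_1)/\nu$. Then
\[
\nu\big(b(w_2)-b(w_1)\big)=\sum_{j=1}^nb_jw_1^j\,\nu(e^{j\Delta}-1).
\]
The factor $\nu(e^{j\Delta}-1)$ tends to $d(e^{2\pi\mathrm{i}j/d}-1)$ if $d<\infty$, and to $2\pi\mathrm{i}j$ if $d=\infty$. For $j=n$ the limit is nonzero, because $d>n$. Both $|w_1|$ and $|w_2|$ are of exact order $r$. So the modulus of the displayed sum, $|b(w_1)|$, and $|b(w_2)|$ are all of exact order $r^n$. The left side of \eqref{upperEq} is therefore of exact order $1/(\nu r^n)$, and we conclude that
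\[
M=O(\nu r^n).
\]
If $d<\infty$, then $\nu$ is bounded and $M\sim c_dr^d$, which contradicts $d>n$. If $d=\infty$, then $\nu=o(\sqrt M)$ gives $M=o(r^{2n})$, whereas $M\ge c_jr^j$ for some $j>2n$ with $c_j>0$. Both cases are impossible, so $d\le n$.
\end{proof}
\end{proposition}

We can now give the characterization. The factorial cumulants of $Q_\infty$ are the derivatives of $\log f$ at $0$.

\begin{theorem}\label{renewalThm}
Consider the $GI^N/M/\infty$ queue with positive interarrival times of finite mean, any one service rate $\mu>0$, and any one bounded batch size $N$ with $\PP{N\ge1}>0$. The following are equivalent.
\begin{enumerate}[i)]
\item $Q_\infty$ is a Poisson sum.
\item All factorial cumulants of $Q_\infty$ are non-negative.
\item The interarrival times are exponential.
\end{enumerate}
\begin{proof}
That iii) implies i) is the result of \cite{dp}, and it also follows from Corollary~\ref{orderCor}. Under i), we have $\log f(w)=\sum_ja_j((1+w)^j-1)$ for $w\ge0$. This is finite by Lemma~\ref{gfLemma}, and expanding the powers gives ii).

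Assume ii). Near $0$ the function $h=\log f$ is a power series with non-negative coefficients, with $h(0)=0$ and $h'(0)=\lambda\E{N}>0$. Since $f$ is entire and positive on $[0,\infty)$, this series has no singularity on the positive axis. By Pringsheim's theorem it is entire, and so $f=e^h$ on $\mathbb{C}$. Proposition~\ref{degreeProp} now shows that $h$ is a polynomial whose degree is at most that of $b$.

From $\chi=\lambda bf_0$ we obtain
\[
f_0(w)e^{-h(w)}=\frac{wh'(w)}{\lambda b(w)} .
\]
The left side is entire and the right side is bounded at infinity. Both are therefore constant, and the constant is $f_0(0)=1$. Thus $f_0=f$.

All coefficients of $f=e^h$ are positive, since $h'(0)>0$. Hence \eqref{coefEq} gives $\hat u(j)=\lambda/j$, that is, $\phi(j)=\lambda/(\lambda+j)$, for every $j\ge1$. These are the moments of the bounded random variable $e^{-\tau_1}$, and they determine its law. So $\tau_1$ is exponential with rate $\lambda$.
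\end{proof}
\end{theorem}

\begin{remark}
Combined with Proposition~\ref{suffProp}, the theorem shows that a stationary renewal process with positive interarrival times is infinitely divisible only if it is Poisson. Infinite divisibility of renewal processes was studied by Haberland \cite{haberland}, and we do not claim this consequence as new. The hypothesis of Theorem~\ref{renewalThm} concerns just one integer-valued random variable, and Theorem~\ref{finiteThm} shows that for general arrivals such a hypothesis does not make the process infinitely divisible.
\end{remark}

\subsection{Unbounded Batch Sizes}\label{unboundedSub}

Lemma~\ref{gfLemma} needs only exponential moments of $N$, so one might expect the same of Theorem~\ref{renewalThm}. The following example shows otherwise.

\begin{proposition}\label{erlangProp}
Let each interarrival time be the sum of two independent exponentials with rate $2$, and let $\mu=1$. With $\theta=\frac14$, the formula
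\begin{equation}\label{exampleEq}
\E{(1+w)^N}=\left(2e^{\theta w}-1\right)^2+\theta we^{\theta w}
\end{equation}
defines a batch size distribution with all exponential moments. For these batches, $Q_\infty$ is a Poisson sum with rates
\[
a_j=\theta\,\mathbf{1}\{j=1\}+\frac4{j!}\int_0^\theta s^{j-1}e^{-s}\dd s,\qquad j\ge1 .
\]
\begin{proof}
The right side of \eqref{exampleEq} is entire and equals $1$ at $w=0$. Expanding it in powers of $z=1+w$ gives
\[
\PP{N=0}=(2e^{-\theta}-1)^2-\theta e^{-\theta},\qquad \PP{N=j}=\frac{e^{-\theta}\theta^j}{j!}\left(2^{j+2}e^{-\theta}-4+j-\theta\right),\quad j\ge1 .
\]
These numbers are positive because $\frac34<e^{-\theta}<1$, which proves the first claim.

Here $\lambda=1$ and $\hat u(j)=4/(j(j+4))$. With $\mathcal{D}=w\,\mathrm{d}/\mathrm{d}w$, the relations \eqref{coefEq} become
\[
(\mathcal{D}^2+4\mathcal{D})f_0=4bf_0,\qquad f=f_0+\tfrac14\mathcal{D}f_0 .
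\]
Since $b(0)=0$, the first equation determines the coefficients of $f_0$ recursively from $f_0(0)=1$. Let $\psi(w)=4\int_0^\theta s^{-1}(e^{sw}-1)\dd s$. Then $\mathcal{D}\psi=4(e^{\theta w}-1)$ and $\mathcal{D}^2\psi=4\theta we^{\theta w}$, so
\[
(\mathcal{D}^2+4\mathcal{D})e^\psi=\left((\mathcal{D}\psi+2)^2-4+\mathcal{D}^2\psi\right)e^\psi=4be^\psi .
\]
Hence $f_0=e^\psi$ and $f=(1+\frac14\mathcal{D}\psi)e^\psi=e^{\theta w+\psi}$. Substituting $e^{sw}-1=\sum_{j\ge1}e^{-s}s^j(z^j-1)/j!$ into $\psi$ yields the stated rates.
\end{proof}
\end{proposition}

\begin{remark}
Some assumption on the service distribution is also needed in Theorem~\ref{renewalThm}. Suppose that services are bounded by $c$. Let $F$ have mean $1/\lambda$ and agree with the exponential distribution of rate $\lambda$ on $[0,c]$, but not everywhere. On any window of length $c$ the renewal process is then Poisson, and so $Q_\infty$ is a Poisson sum.
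\end{remark}

\section{Conclusion and Final Remarks}\label{concSec}

We have found the exact range of arrival processes over which the Poisson sum representation of \cite{dp} holds for all batches and services that keep the queue finite. With multipliers limited by the batch size it characterizes Poisson epochs, and with unrestricted multipliers it characterizes infinitely divisible epochs. The second statement requires arbitrarily large batches. For renewal arrivals with positive interarrival times, exponential service, and bounded batches, one steady-state distribution is enough: it is a Poisson sum only when the arrivals are Poisson.

Three questions remain open here. First, our proof of Theorem~\ref{renewalThm} uses exponential service to turn a shift in time into a rescaling of $w$, and we do not know whether the theorem holds for every service distribution with finite mean and unbounded support. Second, Proposition~\ref{erlangProp} raises the problem of describing all pairs of interarrival and batch size distributions for which the $GI^N/M/\infty$ queue is a Poisson sum. Third, it would be useful for simulation to have a stable version of Theorem~\ref{mainThm}, relating the distance of $Q_t$ from the Poisson sums to the distance of $A$ from the infinitely divisible processes.

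\end{document}
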